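\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{ass}[theo]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\Sol}{\widehat B}
\newcommand{\lb}{\lambda}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\db}{\bar\partial}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Instability of the complex LASSO]{On the impossibility of uniform Lipschitz stability for the complex LASSO in the linear sparsity regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For real data, a LASSO estimator which is always unique is also a Lipschitz function of the observations, uniformly in the tuning parameter. We show that for complex data no design achieves this in the linear sparsity regime. Fix $\rho>0$, let $n$ be large, and let $X$ be any $n\times p$ matrix of rank $n<p$ for which Basis Pursuit recovers all $\rho n$-sparse vectors. Arbitrarily close to every $\rho n/2$-sparse vector, there is a signal which is recovered exactly from noiseless data, but for which a small noise of size $\sigma$, in any direction of a half-space, causes an error of order at least $\sigma^{2/3}$ for every value of the tuning parameter. The exponent $2/3$ is optimal. The proof extends an exact formula: if no two columns are collinear, Basis Pursuit recovers a vector with $n$ non-zero entries, random support and random phases with probability $1/\binom pn$, whatever the design.
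\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem statement and main results}
We work with the linear model $y=X\beta+\sigma\xi$, in which the $n\times p$ design $X$, the parameter $\beta$ and the noise $\xi$ have complex entries, as they do in magnetic resonance imaging and in radar. Throughout, $X$ has rank $n<p$. For $\lb>0$, the solution set of the LASSO \cite{Tib96} is
\[
\Sol_\lb(y)=\operatorname*{argmin}_{b\in\C^p}\ \frac12\|y-Xb\|_2^2+\lb\|b\|_1,\qquad \|b\|_1=\sum_j|b_j|,
\]
and $\Sol_0(y)=\operatorname{argmin}\{\|b\|_1:\ Xb=y\}$ is that of Basis Pursuit. We say that $X$ has \emph{recovery order} $k$ if $\Sol_0(X\beta)=\{\beta\}$ whenever $\beta$ has at most $k$ non-zero entries. Compressed sensing provides such designs, with $k$ proportional to $n$ when $p/n$ is bounded, and shows that the error at a $k$-sparse signal is then $O(\sigma)$; see \cite{CRT,FR}.

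Chr\'etien and Darses \cite{CD} gave a condition on $X$ alone under which the real LASSO has, almost surely in $y$, a unique solution for all $\lb$ at once. Related sufficient conditions appear in \cite{Tib13}, and necessary and sufficient ones in \cite{ES,ST}. In the real case, stability comes for free. The solution set of a linear program is Lipschitz in the right-hand side \cite{MS}, so that of the LASSO is Lipschitz in $y$, uniformly in $\lb$. Likewise, every exactly recovered signal is recovered with error $O(\sigma)$ \cite{GHS}. We refer to \cite{BBH,YYZ} for recent work in this direction.

The complex $\ell_1$-norm is not polyhedral, and these arguments are not available. Unstable instances are known. The planar geometric median, which is Basis Pursuit with a kernel spanned by $(1,\ldots,1)$, is one \cite{DK}. For group norms, the papers \cite{FNT,NPV} study when a given exactly recovered signal is stably recovered. Such results concern particular instances, and they leave open the possibility that a carefully chosen design avoids the phenomenon. There is no obstruction for general decoders, since every matrix with the restricted isometry property has a Lipschitz decoder which is exact on sparse vectors \cite{CDPW}.

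Our purpose is to exclude this possibility. The main result, Theorem \ref{main}, applies to \emph{every} design with recovery order
\[
k\ \ge\ 25\,n/\sqrt{\log n},
\]
and hence to every design with $k\ge\rho n$ once $n\ge n_0(\rho)$. It also applies whenever any $n$ columns are independent and $p/k\le n^{1/40}$. Neither uniqueness, nor genericity, nor randomness is assumed. For such designs, and for every $k/2$-sparse vector $\beta^0$, we prove the following.
\begin{itemize}
\item Arbitrarily close to $\beta^0$ there is an exactly recovered signal at which, for half of the noise directions, the error is at least $c\,\sigma^{2/3}$ for all $\lb\ge0$ simultaneously.
\item On no neighborhood of $X\beta^0$ can the solutions of Basis Pursuit be selected in a Lipschitz way, or in a H\"older way with an exponent larger than $2/3$.
\item On every neighborhood of $X\beta^0$, any selection of the LASSO has a Lipschitz constant at least $c\,\lb^{-1/2}$ for small $\lb$.
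\end{itemize}
As a complement, Theorem \ref{upper} shows that the exponents $2/3$ and $-1/2$ are attained by almost every design.

These results have limits. The numerical constants are crude, so that the main theorem is of an asymptotic nature. It does not cover strongly undersampled designs such as $p=n^2$, for which the question remains open. The unstable signals are nearly sparse but not sparse, and $c$ depends on them, so there is no conflict with the usual error bounds.

The proof starts from an identity for the probability that Basis Pursuit recovers $n$ coefficients with random phases (Theorem \ref{exact}). When the kernel is spanned by $(1,\ldots,1)$, it is the theorem of Rayleigh and Kluyver on planar random walks, see \cite{Ber}. In general it expresses the total complex Monge--Amp\`ere mass \cite{BT} of $\log^+\|X^*u\|_\infty$, and it is a relative of the invariance formulas for branched polymers \cite{BI,MP}. Its local version uses Lelong's monotonicity principle \cite[Chapter III]{Dem}. We give direct proofs of both. The use we make of them is, to our knowledge, new. They show that the recoverable phases occupy an exponentially small but not smaller fraction of a torus, whereas stability would confine them to a factorially small fraction.

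\subsection{Plan of the paper}
Section \ref{opt} collects the optimality conditions. Section \ref{phases} measures the recoverable phases. The main theorem is proved in Section \ref{inst}, and its sharpness in Section \ref{sharp}.

\subsection{Notations}
The columns of $X$ are $x_1,\ldots,x_p$, its adjoint is $X^*$, and $X_I$, $b_I$ are restrictions to an index set $I$. We write $\|\cdot\|$ for the Euclidean norm and $\log$ for the natural logarithm. We set
\[
W=X^*\C^n=(\ker X)^\perp,\qquad Q=\{z\in W:\ \|z\|_\infty\le1\}.
\]
The \emph{spark} $s$ of $X$ is the smallest number of linearly dependent columns, so that $s\le n+1$. A non-trivial linear relation between the coordinates on $W$ has at least $s$ terms. The unit circle is $\T$, and $\mu$ is the uniform probability on any power of $\T$. All the subsets of tori that we measure are semi-algebraic, hence measurable.

\section{Optimality conditions}\label{opt}

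We say that $z$ \emph{certifies} $b$ if $z\in Q$ and $b_j=|b_j|z_j$ for all $j$.

\begin{lemm}\label{kkt}
Let $\lb\ge0$.
\begin{enumerate}
\item[(i)] We have $b\in\Sol_\lb(y)$ if and only if $y-Xb=\lb u$ for some $u$ such that $X^*u$ certifies $b$. In that case $b\in\Sol_0(Xb)$.
\item[(ii)] If $z$ certifies $b$, then it certifies every element of $\Sol_0(Xb)$.
\item[(iii)] Let $(y,b,u)$ and $(y',b',u')$ be as in (i), with $z=X^*u$ and $z'=X^*u'$. Then
\begin{gather}
\sum_j(|b_j|+|b_j'|)\,|z_j-z_j'|^2\le2\Re\,(u-u')^*X(b-b'),\label{mono}\\
\|X(b-b')\|^2+\lb^2\|u-u'\|^2\le\|y-y'\|^2.\label{nonexp}
\end{gather}
\end{enumerate}
\end{lemm}

\begin{proof}
Part (i) is the sub-differential condition if $\lb>0$, and the Lagrange multiplier rule if $\lb=0$. If $b'\in\Sol_0(Xb)$, then $z^*b'=z^*b=\|b\|_1=\|b'\|_1$, which gives (ii). If $b_j\ne0$, then $|z_j|=1$ and
\[
2\Re\big(\overline{(z_j-z_j')}\,b_j\big)=|b_j|\,(2-2\Re\,\bar z_j'z_j)\ge|b_j|\,|z_j-z_j'|^2.
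\]
Adding the symmetric inequality and summing over $j$ yields (\ref{mono}). Expanding $\|X(b-b')+\lb(u-u')\|^2$ then yields (\ref{nonexp}).
\end{proof}

Recall from \cite[Theorem 4.5]{FR} that $X$ has recovery order $k$ if and only if
\begin{equation}\label{nsp}
\|v_I\|_1<\|v_{I^c}\|_1\qquad\text{for all }v\in\ker X\setminus\{0\}\text{ and }|I|\le k.
\end{equation}
In particular $s\ge2k+1$, so that $2k\le n<p$. If $v$ has at most $m$ non-zero entries outside $I$, we may add to $I$ the $k-|I|$ largest of them, and we obtain
\begin{equation}\label{nsp2}
\|v_I\|_1<\Big(1-\frac{2(k-|I|)}m\Big)\|v_{I^c}\|_1.
\end{equation}

\begin{cor}\label{slack}
Let $X$ have recovery order $k\ge1$, let $|T_0|\le k/2$ and let $\theta^0\in\T^{T_0}$. There is $z^0\in W$ with $z^0_{T_0}=\theta^0$ and $|z_j^0|\le1-k/p$ for all $j\notin T_0$.
\end{cor}

\begin{proof}
By (\ref{nsp2}) with $m=p$, the linear form $v_{T_0^c}\mapsto-(\theta^0)^*v_{T_0}$, where $v\in\ker X$, is well defined and has norm at most $1-k/p$ with respect to $\|\cdot\|_1$. Let $z^0_{T_0^c}$ represent a Hahn--Banach extension of it, and set $z^0_{T_0}=\theta^0$. Then $z^0$ is orthogonal to $\ker X$.
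\end{proof}

\section{The measure of the recoverable phases}\label{phases}

Fix a set $T_0$ with $|T_0|\le s-3$, possibly empty, and $\theta^0\in\T^{T_0}$. The affine space
\[
\cA=\{z\in W:\ z_{T_0}=\theta^0\}
\]
has complex dimension $d=n-|T_0|$. Let $\cB$ be the family of the sets $S\supset T_0$ of cardinal $n$ such that $X_S$ is invertible. Given $S\in\cB$, we always write $R=S\setminus T_0$. On $W$ we have relations
\begin{equation}\label{gamma}
z_j=\sum_{i\in S}\gamma_{ji}z_i,\qquad j\notin S.
\end{equation}
Let $z^S(\theta)$ be the point of $\cA$ with $z_R=\theta$, and set
\[
A_S=\{\theta\in\T^R:\ |z_j^S(\theta)|<1\text{ for all }j\notin S\}.
\]
At least two of the $\gamma_{ji}$, $i\in R$, are non-zero. Hence $|z_j^S(\theta)|^2-1$ is a non-zero trigonometric polynomial, and
\begin{equation}\label{null}
\mu\{\theta:\ |z^S_j(\theta)|=1\}=0,\qquad j\notin S.
\end{equation}

For a smooth real function $\varphi$ on an open subset of $\C^d$, let $H(\varphi)=(\partial_a\db_c\varphi)_{a,c}$ be its complex Hessian, and let $C_{ac}$ be the cofactors of $H(\varphi)$. This matrix is the Jacobian of the functions $\db_c\varphi$ for the commuting derivations $\partial_a$, so Piola's identity gives $\sum_a\partial_aC_{ac}=0$. Thus, for smooth $f$ and $\psi$, with $f$ compactly supported,
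\begin{equation}\label{ipp}
\int f\sum_{a,c}C_{ac}\,\partial_a\db_c\psi=-\int\sum_{a,c}C_{ac}\,\partial_af\,\db_c\psi,
\end{equation}
where the integrals are taken for the Lebesgue measure. For an integer $N\ge1$, the substitution $w=g^{1/(2N)}\vartheta$, with $g>0$ and $\vartheta\in\T$, transforms the area element of $\C$ as follows:
\begin{equation}\label{polar}
N^2|w|^{2N-2}\dd\mathrm{area}(w)=\pi N\dd g\dd\mu(\vartheta).
\end{equation}
Finally, fix a smooth non-increasing function $\chi$ with $\chi(0)>0$ which vanishes on $[1/2,\infty)$, and set $\kappa=\int_{\R_+^d}\chi(g_1+\cdots+g_d)\dd g>0$.

\begin{lemm}\label{homog}
Let $\ell_j$ be finitely many linear forms which span the dual of $\C^d$, and let $\varphi=\sum_j|\ell_j|^{2N}$. Then $\int\chi(\varphi)\det H(\varphi)=(\pi N)^d\kappa$.
\end{lemm}

\begin{proof}
Write $\varphi=\varphi_0+\psi$, where $\varphi_0$ collects the terms of $d$ independent forms. For $\varphi_0$, the formula follows from (\ref{polar}) by taking these forms as coordinates. Let $\varphi_t=\varphi_0+t\psi$ for $0\le t\le1$, with Hessian $H$ and cofactors $C_{ac}$. By (\ref{ipp}),
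\[
\frac{\mathrm d}{\mathrm dt}\int\chi(\varphi_t)\det H=\int\chi'(\varphi_t)\Big(\psi\det H-\sum_{a,c}C_{ac}\,\partial_a\varphi_t\,\db_c\psi\Big).
\]
At a point $\omega$, Euler's relation gives $\sum_c\bar\omega_c\db_c\psi=N\psi$ and $\sum_cH_{ac}\bar\omega_c=N\partial_a\varphi_t$. The second equality implies $\sum_aC_{ac}\partial_a\varphi_t=\bar\omega_c\det H/N$. By the first one, the integrand above is zero.
\end{proof}

\begin{prop}\label{mass}
Suppose that some $z^0\in\cA$ satisfies $|z_j^0|\le1-\tau$ for all $j\notin T_0$, where $\tau>0$. Then
\[
\sum_{S\in\cB}\mu(A_S)\ge(\tau/2)^d.
\]
If $T_0=\emptyset$, the sum is equal to $1$.
\end{prop}

\begin{proof}
In this proof $j$ runs over the complement of $T_0$. Parametrize $\cA$ by $z_j(\omega)=z_j^0+\ell_j(\omega)$, $\omega\in\C^d$, where the linear forms $\ell_j$ span the dual of $\C^d$. Set
\[
m_j(\zeta)=\frac{\zeta-z_j^0}{1-\bar z_j^0\zeta},\qquad w_j(\omega)=m_j(z_j(\omega)),\qquad\varphi=\sum_j|w_j|^{2N}.
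\]
The $m_j$ are automorphisms of the unit disc. The $w_j$ are holomorphic near the closure of the bounded domain $\Omega=\{\omega:\ \max_j|z_j(\omega)|<1\}$, and $\varphi\ge1$ on $\partial\Omega$. For $t\ge1$, the integrand of
\[
J(t)=t^d\int_\Omega\chi(t\varphi)\det H(\varphi)
\]
is therefore non-negative and compactly supported in $\Omega$.

\subsubsection*{Monotonicity of $J$}
Write $H=H(\varphi)$ and $\Gamma=\sum_{a,c}C_{ac}\partial_a\varphi\,\db_c\varphi$. The Gram determinant of the vectors $F,\partial_1F,\ldots,\partial_dF$, where $F=(w_j^N)_j$, equals $\varphi\det H-\Gamma$. Hence this quantity is non-negative. Since $\sum_{a,c}C_{ac}H_{ac}=d\det H$, formula (\ref{ipp}) gives
\[
d\int\chi(t\varphi)\det H=-t\int\chi'(t\varphi)\,\Gamma.
\]
It follows that $J'(t)=t^d\int\chi'(t\varphi)(\varphi\det H-\Gamma)\le0$.

A change of variables gives $J(t)=\int\chi(\varphi_t)\det H(\varphi_t)$, where $\varphi_t(\omega)=t\varphi(t^{-1/(2N)}\omega)$ and the integral is over $t^{1/(2N)}\Omega$. As $t\to\infty$, $\varphi_t$ converges locally uniformly, with its derivatives, to $\sum_j|m_j'(z_j^0)\ell_j|^{2N}$. By Fatou's lemma and Lemma \ref{homog},
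\begin{equation}\label{lelong}
J(1)\ge(\pi N)^d\kappa.
\end{equation}
If $T_0=\emptyset$, we take $z^0=0$. Then Lemma \ref{homog} applies to $\varphi$ itself, and (\ref{lelong}) is an equality.

\subsubsection*{The limit $N\to\infty$}
By the Cauchy--Binet formula,
\[
\det H=\sum_{S\in\cB}\Big|\det\frac{\partial w_R}{\partial\omega}\Big|^2\prod_{i\in R}N^2|w_i|^{2N-2}.
\]
In the term indexed by $S$, use $w_R$ as coordinates and apply (\ref{polar}). This gives
\[
\frac{J(1)}{(\pi N)^d}=\sum_{S\in\cB}\int_{(0,1)^R}\int_{\T^R}\mathbf 1_{\{\omega\in\Omega\}}\ \chi\Big(\sum_{i\in R}g_i+\sum_{j\notin S}|w_j(\omega)|^{2N}\Big)\dd\mu(\vartheta)\dd g,
\]
where $\omega$ is defined by $w_i(\omega)=g_i^{1/(2N)}\vartheta_i$ for $i\in R$.

Let $m_R$ be the product of the maps $m_i$, $i\in R$, and let $\theta=m_R^{-1}(\vartheta)$. As $N\to\infty$, $z(\omega)$ tends to $z^S(\theta)$. The integrand tends to $\chi(\sum g_i)$ if $\theta\in A_S$, and it is eventually zero if $|z_j^S(\theta)|>1$ for some $j$. By (\ref{null}), (\ref{lelong}) and dominated convergence,
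\[
\sum_{S\in\cB}\mu(m_R(A_S))\ge1,
\]
with equality, and with $m_R$ the identity, when $T_0=\emptyset$. Since $|m_i'|\le2/\tau$ on $\T$, we have $\mu(m_R(A_S))\le(2/\tau)^d\mu(A_S)$, which completes the proof.
\end{proof}

The case $T_0=\emptyset$ has the following interpretation.

\begin{theo}\label{exact}
Assume that $s\ge3$. Let the support of $\beta$ be a uniformly random set of cardinal $n$. Given the support, let the non-zero entries have fixed moduli and independent uniform phases. Then $\Sol_0(X\beta)=\{\beta\}$ with probability exactly $1/\binom pn$.
\end{theo}

\begin{proof}
Let $S$ be the support and $\theta$ the phases. If $X_S$ is singular, a certificate exists only if $\theta$ is orthogonal to $\ker X_S$, which has probability zero. Otherwise the only possible certificate is $z^S(\theta)$. If $\theta\in A_S$, every solution is supported in $S$ by Lemma \ref{kkt}(ii), and so equals $\beta$. For almost every other $\theta$, we have $z^S(\theta)\notin Q$ by (\ref{null}). We conclude with Proposition \ref{mass}.
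\end{proof}

\section{Instability of the LASSO estimator}\label{inst}

\subsection{The Recovery Condition}
The main theorem uses only the following property of the design.

\begin{ass}[Recovery Condition for $X$]\label{rec}
The matrix $X$ has recovery order $k\ge1$, and its spark satisfies
\[
s\log s\ \ge\ 40\,n\log(p/k).
\]
\end{ass}

\begin{lemm}\label{cases}
Let $X$ have recovery order $k\ge1$. Assumption \ref{rec} holds in each of the following cases:
\begin{enumerate}
\item[(a)] $k\ge25\,n/\sqrt{\log n}$;
\item[(b)] $s=n+1$ and $p/k\le n^{1/40}$.
\end{enumerate}
Moreover, Assumption \ref{rec} implies $s\ge2^{20}$ and $k\ge2^{19}$.
\end{lemm}

\begin{proof}
Case (b) is immediate. For (a) we use \cite[Theorem 10.11]{FR}: if every real $2r$-sparse vector solves real Basis Pursuit for a real $m\times p$ matrix, then $m\ge r\log(p/(4r))/\log9$. Apply this to the matrix obtained by stacking $\Re X$ and $\Im X$, with $r=\lfloor k/2\rfloor\ge k/3$. We get
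\[
\log(p/k)\le\log2+6(\log 9)\,n/k\le14\,n/k.
\]
Since $s\ge2k\ge\sqrt n$, we have $s\log s\ge k\log n\ge625\,n^2/k\ge40\,n\log(p/k)$.

Finally, as $s\le2n$, the assumption gives $p\ge s\ge(p/k)^{20}\ge2^{20}$, and therefore $k\ge p^{19/20}\ge2^{19}$.
\end{proof}

For instance, case (b) covers with high probability a random choice of $n$ distinct rows of the Fourier matrix of large prime order $p$, when $p^{0.98}\le n<p$. Indeed $s=n+1$ by Chebotarev's theorem \cite{Tao}, and $k\ge cn/\log^4p$ by \cite{RV}.

\subsection{Folds}
From now on in this section, Assumption \ref{rec} is in force. We fix $\beta^0$, with support $T_0$ of cardinal $k_0\le k/2$ and phases $\theta^0$, and we keep the notations of Section \ref{phases}.

Let $E\supset T_0$ have $n+1$ elements, with $X_E$ of rank $n$. The \emph{cell} of $E$ is
\[
Z_E=\{z\in\cA:\ |z_j|=1\text{ for }j\in E,\quad|z_j|<1\text{ for }j\notin E\}.
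\]
Up to a scalar, there is a unique non-zero $v\in\ker X$ supported in $E$. A vector of $\C^E$ extends to an element of $W$ if and only if it is orthogonal to $v_E$, and the extension is unique. For $z\in Z_E$, the numbers $\bar v_jz_j$ with $v_j\ne0$ sum to zero. We view them as the \emph{sides} of a closed planar polygon. There are at least $s$ of them, and their lengths $|v_j|$ do not depend on $z$.

A side is \emph{free} if its index is not in $T_0$. We call $z\in Z_E$ a \emph{fold} if two free sides have the same argument, and the sides are not all real multiples of a single number.

\begin{lemm}\label{flat}
If two free sides have the same argument at some point of $Z_E$, then $Z_E$ contains a fold.
\end{lemm}

\begin{proof}
If this point $z$ is not a fold, we can normalize $v$ so that all the sides are real. The positive sides carry half of $\|v\|_1$, so there are more than $k$ of them by (\ref{nsp}). The same holds for the negative sides. Hence there are at least three free sides of each sign.

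Split the free positive sides into two non-empty groups, of total lengths $L_1$ and $L_2$. For small $\varepsilon>0$, rotate each group rigidly by a small angle so that the two groups sum to $L_1+L_2-\varepsilon$. The two groups are then no longer collinear, and one of them contains two sides. Shorten the sum of the free negative sides by $\varepsilon$ in the same way. The total sum is still zero and $z_{T_0}$ has not changed. We obtain a point of $\cA$ close to $z$, which lies in $Z_E$ and is a fold.
\end{proof}

The next lemma allows us to dispense with any general position hypothesis.

\begin{lemm}\label{codim}
Let $S\in\cB$ and let $j\ne j'$ be outside $S$. For each $a\in R$, the set
\[
\{\theta\in\T^R:\ |z_j^S(\theta)|=|z_{j'}^S(\theta)|=1\}
\]
has a projection of measure zero on $\T^{R\setminus\{a\}}$.
\end{lemm}

\begin{proof}
The points of this set where the differentials of $|z_j^S|^2$ and $|z_{j'}^S|^2$ are independent form a manifold of dimension $d-2$. The derivative of $|z_j^S|^2$ with respect to $\arg\theta_i$ is $-2\Im(\overline{z_j^S}\gamma_{ji}\theta_i)$. So at any other point of the set there is a unit vector $(w,w')\in\C^2$ such that
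\[
(w\gamma_{ji}+w'\gamma_{j'i})\,\theta_i\in\R\qquad\text{for all }i\in R.
\]
The corresponding combination of the relations (\ref{gamma}) has at least $s$ terms. Thus $w\gamma_{ji}+w'\gamma_{j'i}\ne0$ for at least $s-k_0-2\ge5$ indices $i\in R$. For five such indices, $\theta_i$ is, up to its sign, a smooth function of $(w,w')$. These points are therefore covered by finitely many smooth images of manifolds of dimension $3+(d-5)=d-2$. The torus $\T^{R\setminus\{a\}}$ has dimension $d-1$, and the claim follows.
\end{proof}

\begin{prop}\label{fold}
Some cell contains a fold.
\end{prop}

\begin{proof}
For $S\in\cB$ and $a\in R$, let $D_{S,a}$ be the set of points of $\T^{R\setminus\{a\}}$ above which the circle in the direction $a$ meets both $A_S$ and its complement. We bound $\Delta=\sum_{S,a}\mu(D_{S,a})$ from below, and then from above under the hypothesis that there is no fold.

\subsubsection*{Lower bound on $\Delta$}
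Let $S\in\cB$ and $j\notin S$. Apply (\ref{nsp2}) to the kernel vector given by (\ref{gamma}), with $I=T_0\cup\{j\}$ and $m=n$. Since $2(k-k_0-1)\ge k/2$, we get
\[
1<\Big(1-\frac k{2n}\Big)\sum_{i\in R}|\gamma_{ji}|\le\cos\big(\sqrt{k/n}\big)\sum_{i\in R}|\gamma_{ji}|.
\]
Let $\alpha$ be an argument of $\sum_{i\in T_0}\gamma_{ji}\theta_i^0$, chosen arbitrarily if this sum is zero. If every non-zero $\gamma_{ji}\theta_i$, $i\in R$, has an argument within $\sqrt{k/n}$ of $\alpha$, then $|z_j^S(\theta)|>1$. Hence
\[
1-\mu(A_S)\ge\big(\sqrt{k/n}/\pi\big)^d\ge\big(k/(\pi p)\big)^n.
\]

Take two independent uniform points of $\T^R$ and pass from the first to the second by changing one coordinate at a time. If the first is in $A_S$ and the second is not, some step leaves $A_S$. Thus $\mu(A_S)(1-\mu(A_S))\le\sum_a\mu(D_{S,a})$. Summing over $S$, and using Corollary \ref{slack} and Proposition \ref{mass} with $\tau=k/p$, we obtain
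\begin{equation}\label{low}
\Delta\ge\Big(\frac{k^2}{2\pi p^2}\Big)^n.
\end{equation}

\subsubsection*{The number of components}
Let $K$ be the total number of connected components of all the cells. The cells are realizations of distinct sign conditions on the polynomials $|z_j|^2-1$, $j\notin T_0$, which have degree at most two on $\cA\simeq\R^{2d}$. By \cite{BPR}, the realizations of all the sign conditions on $q$ such polynomials in $m$ real variables have altogether at most $2\cdot3^{m-1}\sum_{i\le m}4^i\binom qi$ components. Therefore
\begin{equation}\label{count}
K\le12^{2n}\Big(\frac pn\Big)^{2n}\sum_i\binom pi\Big(\frac np\Big)^i\le\Big(\frac{144e\,p^2}{n^2}\Big)^n\le\Big(\frac{36e\,p^2}{k^2}\Big)^n.
\end{equation}

\subsubsection*{Upper bound on $\Delta$}
Suppose that there is no fold. The circle above a point of $D_{S,a}$ contains a boundary point $\theta$ of $A_S$. Then $z^S(\theta)\in Q$, and $|z_j^S(\theta)|=1$ for some $j\notin S$. By Lemma \ref{codim}, this index $j$ is unique, except above a null set. So, up to a null set, $D_{S,a}$ is covered by the projections $z\mapsto z_{R\setminus\{a\}}$ of the cells $Z_{S\cup\{j\}}$, $j\notin S$.

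By Lemma \ref{flat}, the arguments of the free sides are distinct at every point of a cell. Their cyclic order is thus constant on each component. At least $s-k_0-2$ of the free sides $\bar v_iz_i$ have their index in $R\setminus\{a\}$. Now $r$ independent uniform points of $\T$ are in a given cyclic order with probability $1/(r-1)!$. Hence the projection of each component has measure at most $1/(s-k_0-3)!$. A given cell arises from at most $n(n+1)\le3^n$ triples $(S,j,a)$, and so
\begin{equation}\label{up}
\Delta\le\frac{3^nK}{(s-k_0-3)!}.
\end{equation}

\subsubsection*{Comparison}
Since $216\,e\pi<2^{11}$ and $p/k>2$, the bounds (\ref{low}), (\ref{count}) and (\ref{up}) give
\[
(s-k_0-3)!\le(p/k)^{15n}.
\]
On the other hand $k_0\le s/4$ and $s\ge2^{20}$, so that $s-k_0-3\ge s/2$ and
\[
(s-k_0-3)!\ge\big(s/(2e)\big)^{s/2}\ge s^{2s/5}\ge(p/k)^{16n},
\]
by Assumption \ref{rec}. This is a contradiction.
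\end{proof}

\subsection{The unstable signals}
We can now state and prove the main result.

\begin{theo}\label{main}
Let $X$ satisfy Assumption \ref{rec}, and let $\beta^0\in\C^p$ have at most $k/2$ non-zero entries. Every neighborhood of $\beta^0$ contains a vector $\beta$ with the following properties.
\begin{enumerate}
\item[(i)] It is exactly recovered: $\Sol_0(X\beta)=\{\beta\}$.
\item[(ii)] There is a non-zero real-linear form $h$ on $\C^n$ such that, for every $\xi$ with $h(\xi)>0$, there is $c>0$ for which
\[
\|b-\beta\|\ge c\,\sigma^{2/3}\qquad\text{for all }\sigma\in(0,1],\ \lb\ge0,\ b\in\Sol_\lb(X\beta+\sigma\xi).
\]
\item[(iii)] There are $u,\xi_0\in\C^n$ such that, for all small $\lb>0$, we have $\Sol_\lb(X\beta+\lb u)=\{\beta\}$ and
\[
\|b-\beta\|\ge\lb\qquad\text{for all }b\in\Sol_\lb(X\beta+\lb u+\lb^{3/2}\xi_0).
\]
\end{enumerate}
\end{theo}

\begin{proof}
We build $\beta$ from a fold and check that it is exactly recovered. We then show that the data for which a solution stays near $\beta$ are confined to a cusp.

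\subsubsection*{Choice of $\beta$}
Let $z=X^*u\in Z_E$ be a fold, given by Proposition \ref{fold}, and let $v$ be the kernel vector supported in $E$. Say that the two aligned free sides have indices $1$ and $2$, and put $T=E\setminus\{1,2\}\supset T_0$. For an arbitrarily small $\varepsilon>0$, let
\[
\beta_j=\beta_j^0\ \text{ on }T_0,\qquad\beta_j=\varepsilon z_j\ \text{ on }T\setminus T_0,\qquad\beta_j=0\ \text{ outside }T.
\]
Multiplying the column $x_j$ by $z_j$ and the $j$-th coefficient by $\bar z_j$, for $j\in E$, does not affect the statement. We may thus assume that $z_j=1$ on $E$, so that $\beta_j>0$ on $T$. We normalize $v$ so that $v_1,v_2>0$. By the definition of a fold, some $v_j$ is not real. Every $z'\in W$ satisfies $v^*(z'-z)=0$, that is,
\begin{equation}\label{rel}
v_1(1-z_1')+v_2(1-z_2')=\sum_{j\in T}\bar v_j(z_j'-1).
\end{equation}

\subsubsection*{Exact recovery}
The vector $z$ certifies $\beta$. By Lemma \ref{kkt}(ii), any $b\in\Sol_0(X\beta)$ is supported in $E$ and has real entries. Thus $b-\beta=tv$ is real for some $t\in\C$. As $v_1>0$ and some $v_j$ is not real, $t=0$. This proves (i).

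Moreover, $z$ is the only certificate of $\beta$. Indeed, any certificate $z'$ equals $1$ on $T$. Taking real parts in (\ref{rel}) gives $z_1'=z_2'=1$, and $X_E$ has rank $n$.

\subsubsection*{The solutions near $\beta$}
Let $b\in\Sol_\lb(y)$ for some $y$ and some $\lb\ge0$. Write $y-Xb=\lb u'$, where $z'=X^*u'$ certifies $b$, and set $\delta=\|b-\beta\|$. Since $Q$ is compact and $z$ is the only certificate of $\beta$, we have $z'\to z$ uniformly as $\delta\to0$. So there is $\delta_0\in(0,1]$, independent of $y$ and $\lb$, such that $\delta\le\delta_0$ implies $|z_j'|<1$ outside $E$ and $\|u'\|\ge\|u\|/2$. Assume $\delta\le\delta_0$. Then $b$ is supported in $E$. The constants below depend only on $X$, $\beta$ and $v$.

For $j\in T$, the equality $b_j=|b_j|z_j'$ gives $|z_j'-1|\le2\delta/\beta_j$. For $j=1,2$, we then deduce from (\ref{rel}) and $|z_j'|\le1$ that
\[
|1-z_j'|^2\le2\Re(1-z_j')\le C\delta.
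\]
Consequently,
\begin{equation}\label{small}
\|u'-u\|\le C\sqrt\delta,\qquad|\Im b_j|=|b_j|\,|\Im z_j'|\le C\delta^{3/2}\quad(j=1,2).
\end{equation}

The vector of $\C^E$ with entries $1/v_1$ and $-1/v_2$ at the indices $1$ and $2$, and zero on $T$, is orthogonal to $v_E$. It is therefore equal to $X_E^*q$ for some $q\ne0$. Set $h(y)=\pm\Im(q^*y)$, with the sign chosen so that $h(u)\le0$. Then
\[
h(X\beta)=0,\qquad h(Xb)=\pm\Big(\frac{\Im b_1}{v_1}-\frac{\Im b_2}{v_2}\Big).
\]
Since $y-X\beta-\lb u=X(b-\beta)+\lb(u'-u)$, the bounds (\ref{small}) give
\begin{equation}\label{cusp}
|h(y-X\beta-\lb u)|\le C_1(\delta+\lb)\sqrt\delta.
\end{equation}

\subsubsection*{Proof of (ii)}
Let $y=X\beta+\sigma\xi$, and suppose that $\delta\le\delta_0$. From $\lb u'=\sigma\xi-X(b-\beta)$ we get $\lb\le C(\sigma\|\xi\|+\delta)$. As $h(u)\le0$, inequality (\ref{cusp}) yields
\[
\sigma h(\xi)\le C_2\,\delta^{3/2}+C_2\,\sigma\|\xi\|\sqrt\delta.
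\]
One of the two terms on the right is at least $\sigma h(\xi)/2$. In all cases we thus have
\[
\delta\ge\min\bigg\{\delta_0,\ \Big(\frac{h(\xi)}{2C_2\|\xi\|}\Big)^2,\ \Big(\frac{\sigma h(\xi)}{2C_2}\Big)^{2/3}\bigg\},
\]
which proves (ii).

\subsubsection*{Proof of (iii)}
By Lemma \ref{kkt}(i), $\beta\in\Sol_\lb(X\beta+\lb u)$. By (\ref{nonexp}), any solution $b$ for these data has $Xb=X\beta$. It then belongs to $\Sol_0(X\beta)=\{\beta\}$. Now choose $\xi_0$ with $h(\xi_0)=3C_1$, and let $0<\lb\le\delta_0$. If a solution for $y=X\beta+\lb u+\lb^{3/2}\xi_0$ had $\delta<\lb$, then (\ref{cusp}) would give $3C_1\lb^{3/2}\le2C_1\lb^{3/2}$.
\end{proof}

\begin{cor}\label{nolip}
Let $X$ and $\beta^0$ be as in Theorem \ref{main}, and let $U$ be a neighborhood of $X\beta^0$. For $\lb\ge0$, let $\widehat\beta_\lb:U\to\C^p$ be any map with $\widehat\beta_\lb(y)\in\Sol_\lb(y)$. Then $\widehat\beta_0$ is not H\"older continuous of any exponent larger than $2/3$. There is $c>0$ such that, for all small $\lb>0$, the Lipschitz constant of $\widehat\beta_\lb$ is at least $c\,\lb^{-1/2}$.
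\end{cor}

\begin{proof}
Choose $\beta$ with $X\beta$ in the interior of $U$. The first claim follows from (i) and (ii), and the second from (iii).
\end{proof}

These statements also concern real designs. Real and complex recovery orders coincide for a real matrix \cite{FG}. Identifying $\C$ with $\R^2$, we see that for every real design satisfying Assumption \ref{rec}, Theorem \ref{main} and Corollary \ref{nolip} hold for the multi-task group LASSO with two responses.

\section{Sharpness of the exponents}\label{sharp}

We finish with a condition on $X$ alone, in the spirit of \cite{CD,Tib13}, under which nothing worse happens.

\begin{ass}[Complex General Position Condition for $X$]\label{gp}
Any $n$ columns of $X$ are linearly independent. For every $z\in Q$, the vectors $z_jx_j$ with $|z_j|=1$ are linearly independent over $\R$.
\end{ass}

This holds for almost every $X$. Indeed, the gradient of $u\mapsto|x_j^*u|^2$ on $\R^{2n}$ is $2z_jx_j$, where $z=X^*u$. Apply Sard's theorem to the maps $u\mapsto(|x_j^*u|^2)_{j\in E}$, for all sets $E$. It shows that every matrix has the second property after almost every positive rescaling of its columns, and Fubini's theorem concludes.

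\begin{theo}\label{upper}
Under Assumption \ref{gp}, the set $\Sol_\lb(y)$ has a single element $\widehat\beta_\lb(y)$ for all $y$ and all $\lb\ge0$. There is a constant $C$, depending only on $X$, such that, with $Y=\|y\|+\|y'\|$,
\begin{align*}
\|\widehat\beta_\lb(y)-\widehat\beta_\lb(y')\|&\le C\,Y^{1/3}\|y-y'\|^{2/3}&&(\lb\ge0),\\
\|\widehat\beta_\lb(y)-\widehat\beta_\lb(y')\|&\le C\big(1+\sqrt{Y/\lb}\big)\|y-y'\|&&(\lb>0).
\end{align*}
\end{theo}

\begin{proof}
We prove the inequalities for arbitrary solutions $b$ and $b'$. Uniqueness then follows by taking $y=y'$. With the notations of Lemma \ref{kkt}(iii), set
\[
\delta=\|b-b'\|,\qquad\eta=\|X(b-b')\|,\qquad\nu=\|z-z'\|.
\]
By (\ref{nonexp}), $\eta\le\|y-y'\|\le Y$ and $\lb\nu\le C\|y-y'\|$. Comparing with the zero solution for zero data gives $\|Xb\|\le\|y\|$. As $b\in\Sol_0(Xb)$, and likewise for $b'$, we get $\|b\|_1+\|b'\|_1\le CY$. Both inequalities are clear if $\delta\le M\eta$, so we assume $\delta>M\eta$, where $M$ is a large constant depending on $X$. Since $X^*$ is injective, (\ref{mono}) gives
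\begin{equation}\label{mono2}
\sum_j(|b_j|+|b_j'|)\,|z_j-z_j'|^2\le C\nu\eta.
\end{equation}

\subsubsection*{The certificates are close}
Let $I$ index the $n+1$ largest of the numbers $|b_j-b_j'|$, and let $m$ be the smallest of these. Any $n$ columns being independent, $\delta\le C(\eta+m)$, whence $m\ge c\delta$. For the same reason, some $j\in I$ has $|z_j-z_j'|\ge c\nu$. Keeping only this term in (\ref{mono2}), we get
\begin{equation}\label{nu}
\nu\le C\eta/\delta\le C/M.
\end{equation}

\subsubsection*{The solutions are close}
There is $\nu_0>0$ such that $\|r\|\le C\|Xr\|$ whenever $z\in Q$, each $r_j$ is a real multiple of $z_j$, and $r$ is supported where $|z_j|\ge1-\nu_0$. Otherwise a limit of normalized counterexamples would contradict Assumption \ref{gp}. Write $b-b'=r+r'$, with
\[
r_j=(|b_j|-|b_j'|)\,z_j,\qquad r_j'=|b_j'|\,(z_j-z_j').
\]
The vector $r$ is supported where $|z_j|\ge1-\nu$, and $\nu\le\nu_0$ by (\ref{nu}). Moreover $\|r'\|^2\le CY\nu\eta$ by (\ref{mono2}). Hence $\delta\le C(\eta+\sqrt{Y\nu\eta})$, and so $\delta^2\le CY\nu\eta$ if $M$ is large. The first inequality now follows from (\ref{nu}), and the second from $\lb\nu\le C\|y-y'\|$.
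\end{proof}

Thus, for a design satisfying Assumptions \ref{rec} and \ref{gp}, the best H\"older exponent of the LASSO on bounded sets, uniformly in $\lb$, is exactly $2/3$. No design satisfying Assumption \ref{rec} has a larger one.

\begin{thebibliography}{99}

\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, \emph{On the Betti numbers of sign conditions}, Proc. Amer. Math. Soc. \textbf{133} (2005), 965--974.

\bibitem{BT} E. Bedford and B. A. Taylor, \emph{The Dirichlet problem for a complex Monge--Amp\`ere equation}, Invent. Math. \textbf{37} (1976), 1--44.

\bibitem{BBH} A. Berk, S. Brugiapaglia and T. Hoheisel, \emph{LASSO reloaded: a variational analysis perspective with applications to compressed sensing}, SIAM J. Math. Data Sci. \textbf{5} (2023).

\bibitem{Ber} O. Bernardi, \emph{A short proof of Rayleigh's theorem with extensions}, Amer. Math. Monthly \textbf{120} (2013), 362--364.

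\bibitem{BI} D. C. Brydges and J. Z. Imbrie, \emph{Branched polymers and dimensional reduction}, Ann. of Math. \textbf{158} (2003), 1019--1039.

\bibitem{CRT} E. J. Cand\`es, J. Romberg and T. Tao, \emph{Stable signal recovery from incomplete and inaccurate measurements}, Comm. Pure Appl. Math. \textbf{59} (2006), 1207--1223.

\bibitem{CD} S. Chr\'etien and S. Darses, \emph{On the uniform generic uniqueness of the LASSO estimator}, arXiv:1105.1430.

\bibitem{CDPW} A. Cohen, R. DeVore, G. Petrova and P. Wojtaszczyk, \emph{Optimal stable nonlinear approximation}, Found. Comput. Math. \textbf{22} (2022), 607--648.

\bibitem{Dem} J.-P. Demailly, \emph{Complex analytic and differential geometry}, Institut Fourier, 2012.

\bibitem{DK} S. Durocher and D. Kirkpatrick, \emph{The projection median of a set of points}, Comput. Geom. \textbf{42} (2009), 364--375.

\bibitem{ES} K. Ewald and U. Schneider, \emph{On the distribution, model selection properties and uniqueness of the Lasso estimator in low and high dimensions}, Electron. J. Stat. \textbf{14} (2020), 944--969.

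\bibitem{FNT} J. Fadili, T. T. A. Nghia and T. T. T. Tran, \emph{Sharp, strong and unique minimizers for low complexity robust recovery}, Inf. Inference \textbf{12} (2023).

\bibitem{FG} S. Foucart and R. Gribonval, \emph{Real versus complex null space properties for sparse vector recovery}, C. R. Math. Acad. Sci. Paris \textbf{348} (2010), 863--865.

\bibitem{FR} S. Foucart and H. Rauhut, \emph{A mathematical introduction to compressive sensing}, Birkh\"auser, 2013.

\bibitem{GHS} M. Grasmair, M. Haltmeier and O. Scherzer, \emph{Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization}, Comm. Pure Appl. Math. \textbf{64} (2011), 161--182.

\bibitem{MS} O. L. Mangasarian and T.-H. Shiau, \emph{Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems}, SIAM J. Control Optim. \textbf{25} (1987), 583--595.

\bibitem{MP} K. M\'esz\'aros and A. Postnikov, \emph{Branched polymers and hyperplane arrangements}, Discrete Comput. Geom. \textbf{50} (2013), 22--38.

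\bibitem{NPV} T. T. A. Nghia, H. N. Pham and N. V. Vo, \emph{Stable recovery of regularized linear inverse problems}, Inverse Problems \textbf{41} (2025).

\bibitem{RV} M. Rudelson and R. Vershynin, \emph{On sparse reconstruction from Fourier and Gaussian measurements}, Comm. Pure Appl. Math. \textbf{61} (2008), 1025--1045.

\bibitem{ST} U. Schneider and P. Tardivel, \emph{The geometry of uniqueness, sparsity and clustering in penalized estimation}, J. Mach. Learn. Res. \textbf{23} (2022).

\bibitem{Tao} T. Tao, \emph{An uncertainty principle for cyclic groups of prime order}, Math. Res. Lett. \textbf{12} (2005), 121--127.

\bibitem{Tib96} R. Tibshirani, \emph{Regression shrinkage and selection via the lasso}, J. Roy. Statist. Soc. Ser. B \textbf{58} (1996), 267--288.

\bibitem{Tib13} R. J. Tibshirani, \emph{The lasso problem and uniqueness}, Electron. J. Stat. \textbf{7} (2013), 1456--1490.

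\bibitem{YYZ} P. Yang, W. Yao and J. Zhang, \emph{A composite representation theorem for solution mappings in regularized composite optimization with applications to Hausdorff Lipschitz stability}, arXiv:2610.17105.

\end{thebibliography}

\end{document}
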